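# The Minimax Variance of Large Portfolios in a High-Frequency Factor Model with Bounded Drift

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the latent factor model of Aït-Sahalia and Xiu (2015), with residual blocks of bounded size, principal component analysis (PCA) estimates the precision matrix of $d$ assets consistently from $n$ returns whenever $\log d=o(n)$. We show that this guarantee cannot be extended to the minimum variance portfolio. With entrywise bounded adapted drifts, the minimum variance is attainable in ratio if and only if $d=o(n\log n)$. For rules based on the realized covariance matrix, the condition is $d=o(n)$. Necessity holds under the original assumptions, even with constant volatility. Sufficiency uses additional hedgeability and spot volatility conditions. For one factor with constant volatility we obtain the exact asymptotic minimax variance. It is the value of the minimum variance problem with the gross-exposure penalty $K^2\|w\|_1^2/(2n\log n)$, where $K$ bounds the drift.

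**Keywords:** high-frequency latent factor model, minimax lower bound, minimum variance portfolio, gross exposure, drift, PCA

## 1 Introduction

A central idea of Ross (1976) is that an investor in a large market can hedge the common factors and diversify away what remains. With $d$ assets and bounded residual eigenvalues, the resulting portfolio has variance of order $1/d$. To match it, an estimated portfolio must control its factor exposure to within $o(d^{-1/2})$. Each loading is estimated with an error of order $n^{-1/2}$, so in a large cross-section these errors must cancel across assets.

Aït-Sahalia and Xiu (2015), henceforth AX, estimate the integrated covariance matrix $\Sigma$ by PCA in a continuous-time factor model whose residual blocks have size at most $m_d$. Their Theorem 4, motivated by the minimum variance portfolio, gives the operator norm rate $m_d^3\{(n^{-1}\log d)^{1/2}+d^{-1/2}m_d\}$ for $\Sigma^{-1}$. Their empirical study minimizes estimated variance under a bound on the gross exposure $\|w\|_1$. They do not claim that the resulting portfolio attains the minimum variance. We ask whether any procedure can do so in their model.

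The answer turns on the drift. AX allow every progressively measurable drift with bounded entries. Such a drift can respond to the factor between two observations and so imitate a change in the loadings. The change is too small to affect their rates, but it can be aligned with the optimal portfolio, and then it does not cancel. If the drifts are bounded by $K$, we show that no rule can guarantee a variance asymptotically below

$$\min_{w^\intercal\mathbf 1=1}\Big\{w^\intercal\Sigma w+\frac{K^2}{2n\log n}\|w\|_1^2\Big\}.\tag{1}$$

This remains true if volatility is constant, the factors are observed, and the residual covariance matrix is known.

Under the assumptions of Section 2, the bound is attained, constant included, for one factor with constant volatility. The residual volatility may be stochastic, with leverage. The optimal rule starts from a PCA portfolio and rehedges it using the largest factor move in a holdout sample. For any fixed number of factors, and for stochastic factor volatility, a version of this rule attains (1) with the penalty multiplied by a constant. Hence the minimum variance is attainable exactly when $d=o(n\log n)$. Rules based on the realized covariance matrix, including the AX portfolio under any exposure constraint, lose the logarithm.

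The least favorable drifts depend on $n$ and vary within sampling intervals. They are small for each asset but large in aggregate. A suitable restriction on their aggregate size removes the obstruction: if the Euclidean norm of the idiosyncratic drift is at most $s_n\le K\sqrt d$, the exact condition becomes $s_n^2=o(n\log n)$.

There is a large literature on estimated minimum variance portfolios. Jagannathan and Ma (2003) and Fan, Zhang, and Yu (2012) explain how exposure constraints limit estimation risk. The closest positive results are those of Ding, Li, and Zheng (2021). They prove ratio consistency in discrete time, under growth conditions, for a portfolio built on the estimator of Fan, Liao, and Mincheva (2013). Cai, Hu, Li, and Zheng (2020) use high-frequency data and a sparse precision matrix. Goldberg, Papanicolaou, and Shkolnik (2022) and Gurdogan and Shkolnik (2024) correct the hedging bias of sample eigenvectors, and Chang, Ding, Shi, and Zhang (2026) study portfolios with zero in-sample variance. The link between parameter uncertainty and norm penalties is familiar from robust optimization; see Goldfarb and Iyengar (2003) and Xu, Caramanis, and Mannor (2010). Our contribution is to determine how much uncertainty no statistical procedure can remove. To our knowledge, neither (1) nor the two thresholds have appeared before.

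Our paper is also related to work on what discrete sampling conceals. Scholes and Williams (1977) show that timing discrepancies bias estimated betas, and Laurent and Shi (2020) study the effect of drift on volatility estimates. Jacod and Reiß (2014) hide a change in volatility behind small jumps. Liu (2026) does so with jumps that react to prices within a sampling interval, which is the closest precedent for our construction. Our use of extreme returns resembles the jump regressions of Li, Todorov, and Tauchen (2017), although our prices are continuous.

Section 2 gives the model and assumptions. Section 3 presents the lower bounds, the portfolio rule, and its optimality. Section 4 works out an example, and Section 5 concludes. Proofs are in the appendix.

## 2 Model Setup and Assumptions

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\|\cdot\|_{\rm MAX}$ for the largest absolute entry. The positive semidefinite order is $\preceq$, the vector of ones is $\mathbf 1$, and TV is the total variation distance.

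We observe the $d$-dimensional process

$$Y_t=\beta X_t+Z_t,\qquad X_t=\int_0^th_s\,ds+\int_0^t\eta_s\,dW_s,\qquad Z_t=\int_0^tf_s\,ds+\int_0^t\gamma_s\,dB_s$$

at the times $i\Delta_n$, $0\le i\le n$, where $\Delta_n=1/n$. Here $(W,B)$ is a standard Brownian motion for a filtration $(\mathcal F_t)$, the coefficients are progressively measurable, and $\beta$ is a deterministic $d\times r$ matrix. The number $r\ge1$ is fixed and known. The model may depend on $n$, and $d\to\infty$. Put $e_s=\eta_s\eta_s^\intercal$, $g_s=\gamma_s\gamma_s^\intercal$, and

$$\mathrm E=\int_0^1e_s\,ds,\qquad\Gamma=\int_0^1g_s\,ds,\qquad\Sigma=\beta\mathrm E\beta^\intercal+\Gamma .$$

The returns are $\Delta_i^nY=Y_{i\Delta_n}-Y_{(i-1)\Delta_n}$, and the realized covariance matrix is $\widehat\Sigma=\sum_{i\le n}(\Delta_i^nY)(\Delta_i^nY)^\intercal$. We fix a constant $H\ge 2$, sufficiently large in terms of $r$, and a known constant $\rho\ge1$.

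**Assumption 1.** *The entries of $\beta$, $h_s$ and $g_s$ are bounded by $H$, and $H^{-1}\mathrm I\preceq e_s\preceq H\mathrm I$. The left limit $e_{1-}$ exists, $\mathrm E\preceq\rho\,e_{1-}$, and $\sup_{T_n\le s<1}\|e_s-e_{1-}\|=o_p(1)$ whenever $T_n\to1$.*

The last condition is automatic if $e$ is càdlàg and does not depend on $n$. One may always take $\rho=H^2$. Constant factor volatility permits $\rho=1$.

**Assumption 2.** *The drift $f_s$ takes values in a known compact convex set $\mathcal K=\mathcal K_n\subset[-H,H]^d$ that is invariant under permutations and sign changes of the coordinates.*

Let $p(w)=\max_{v\in\mathcal K}v^\intercal w$. The AX model corresponds to $\mathcal K=[-K,K]^d$, for which $p(w)=K\|w\|_1$.

**Assumption 3.** *$\Gamma$ is block diagonal for a known partition with largest block size $m_d$. Moreover, $\Gamma\succeq H^{-1}\mathrm I$, $g_s\preceq H\Gamma$, $m_d^3=o(d)$, and $m_d^2\log d=o(n)$.*

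These growth conditions follow from those that AX use for the precision matrix. The condition $g_s\preceq H\Gamma$ is an addition. It holds, after enlarging $H$, if $g_s$ is constant or is block diagonal with bounded blocks.

**Assumption 4.** *$d^{-1}(\beta,\mathbf 1)^\intercal(\beta,\mathbf 1)\succeq H^{-1}\mathrm I$.*

This says that the factors are pervasive and that a diversified, fully invested portfolio can hedge them. The second requirement is also an addition to AX.

A sequence of models satisfying Assumptions 1–4 for large $n$ is *admissible*. A *rule* is a measurable function $\widehat w$ of the data with $\widehat w^\intercal\mathbf 1=1$. Its loss is $\widehat w^\intercal\Sigma\widehat w$. For $\kappa\ge0$, define

$$V(\Sigma,\kappa)=\min_{w^\intercal\mathbf 1=1}\{w^\intercal\Sigma w+\kappa\,p(w)^2\},\qquad\kappa_n=\frac1{2n\log n}.$$

Thus $V(\Sigma,0)$ is the minimum variance. Given the dimensions, partitions and sets $\mathcal K_n$, a rule is *ratio consistent* if $\widehat w^\intercal\Sigma\widehat w/V(\Sigma,0)\to1$ in probability along every admissible sequence.

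## 3 Econometric Analysis

### 3.1 Limits to Identification

A *baseline* is a deterministic sequence $(\beta,\mathrm E,\Gamma)$ whose driftless, constant volatility model satisfies Assumptions 1, 3 and 4 with $H/2$ in place of $H$. Our lower bounds hold near every baseline.

**Theorem 1.** *Let $\mathcal K$ be as in Assumption 2, and fix a baseline. There are two admissible sequences $\mathbb P^\pm$, with $e_s\equiv\mathrm E$, $g_s\equiv\Gamma$ and $\|\beta^\pm-\beta\|_{\rm MAX}=O(\kappa_n^{1/2})$, under which the laws of $(X_{i\Delta_n},Y_{i\Delta_n})_{i\le n}$ are within $1/\log n$ in total variation. For some deterministic $\epsilon_n\to0$, every rule based on these data satisfies*

$$\max_\pm\ \mathbb P^\pm\Big(\widehat w^\intercal\Sigma^\pm\widehat w\ge(1-\epsilon_n)V(\Sigma^\pm,\kappa_n)\Big)\ge\frac12-\frac1{2\log n}.$$

The two sequences satisfy Assumptions 1–4 of AX whenever the baseline does. Since $X$ may be observed, the theorem also covers the regression approach of Fan, Furger, and Xiu (2016).

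The constant has a simple interpretation. A drift bounded by $K$ moves a return by at most $K\Delta_n$. The largest return of a standardized factor is about $(2\Delta_n\log n)^{1/2}$. The ratio of the two, $K\kappa_n^{1/2}$, is the largest change in a loading that the drift could hope to conceal. The difficulty is that the drift must act before the factor return is known. Lemmas 2 and 3 show that this costs nothing to first order.

The realized covariance matrix carries less information than the returns themselves.

**Theorem 2.** *Let $\mathcal K$ be as in Assumption 2, and fix a baseline. There are two admissible sequences $\mathbb P^\pm$, with $e_s\equiv\mathrm E$, $g_s\equiv\Gamma$ and $\|\beta^\pm-\beta\|_{\rm MAX}=O(n^{-1/2})$, and a sequence $\epsilon_n\to0$, such that every rule that is a function of $\widehat\Sigma$ satisfies*

$$\liminf_n\ \max_\pm\ \mathbb P^\pm\Big(\widehat w^\intercal\Sigma^\pm\widehat w\ge(1-\epsilon_n)V\big(\Sigma^\pm,\tfrac8{9\pi n}\big)\Big)\ge c_0,$$

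*where $c_0>0$ is an absolute constant.*

### 3.2 Estimation Procedure

Set

$$J_r=\frac{2r}{r+1},\qquad\kappa=J_r\rho\,\kappa_n,\qquad T=1-\Delta_n\lceil n/\log n\rceil .$$

For a $d\times r$ matrix $\Phi$, let $A(\Phi)$ consist of the first $r$ columns of $(\Phi,\mathbf 1)\{(\Phi,\mathbf 1)^\intercal(\Phi,\mathbf 1)\}^{-1}$. Then $\Phi^\intercal A(\Phi)=\mathrm I$ and $\mathbf 1^\intercal A(\Phi)=0$, so these columns are zero-cost hedging portfolios.

*Step 1.* Let $\widehat S$ be the realized covariance matrix on $[0,T]$. Let $F$ be $d^{1/2}$ times the matrix of its $r$ leading unit eigenvectors, and put $P=d^{-1}FF^\intercal$. As in AX, let $\widehat\Gamma$ be the block diagonal part of $(\mathrm I-P)\widehat S(\mathrm I-P)$. Define

$$w_0=\arg\min\{w^\intercal\widehat\Gamma w+\kappa p(w)^2:\ w^\intercal\mathbf 1=1,\ F^\intercal w=0\}.$$

Put $A=A(F)$, $G=A^\intercal Y$, $\widehat{\mathrm E}=A^\intercal\widehat SA$, and $\|u\|_{\widehat{\mathrm E}}^2=u^\intercal\widehat{\mathrm E}u$.

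*Step 2.* Let $\mathcal I$ be the set of $i>nT$ for which $\Delta_i^nG$ is a vertex of the convex hull of $\{\pm\Delta_j^nG:j>nT\}$. Define

$$\nu(\vartheta)=\max_{i\in\mathcal I}|w_0^\intercal\Delta_i^nY-\vartheta^\intercal\Delta_i^nG|,\qquad\widehat R=\min_{\|u\|_{\widehat{\mathrm E}}=1}\ \max_{i\in\mathcal I}|u^\intercal\Delta_i^nG| .$$

Let $\widehat\theta$ be the point of least norm satisfying

$$\|\widehat\theta-\vartheta\|_{\widehat{\mathrm E}}\le J_r^{1/2}\,\nu(\vartheta)/\widehat R\qquad\text{for all }\vartheta\in\mathbb R^r.\tag{2}$$

Lemma 6 shows that such a point exists. The portfolio is

$$\widehat w^\star=w_0-A\widehat\theta .$$

If a step is undefined, we use equal weights.

For $r=1$, barring ties, $\widehat\theta=w_0^\intercal\Delta_{i}^nY/\Delta_{i}^nG$, where $i>nT$ maximizes $|\Delta_i^nG|$. The portfolio then has zero return over the largest estimated factor move in the holdout sample.

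Finally, let $\widehat w^{\rm PCA}$ be the portfolio $w_0$ computed with $T=1$ and $\kappa=0$. It is a function of $\widehat\Sigma$.

### 3.3 Asymptotic Theory

**Theorem 3.** *Under Assumptions 1–4,*

$$(\widehat w^\star)^\intercal\Sigma\,\widehat w^\star\le(1+o_p(1))\,V(\Sigma,J_r\rho\,\kappa_n),$$

$$(\widehat w^{\rm PCA})^\intercal\Sigma\,\widehat w^{\rm PCA}\le\big(1+o_p(1)+O_p(d/n)\big)\,V(\Sigma,0).$$

Combining the three theorems gives the following characterization.

**Corollary 1.** *Consider the class defined by Assumptions 1–4, and fix $0<K\le H$.*

*(i) If $r=\rho=1$, then $V(\Sigma,\kappa_n)$ is the exact asymptotic minimax variance. That is, some rule has loss at most $(c+o_p(1))V(\Sigma,\kappa_n)$ along every admissible sequence if and only if $c\ge1$.*

*(ii) For any $r$ and $\rho$, let $\mathcal K=\{v\in[-K,K]^d:\|v\|\le s_n\}$ with $0\le s_n\le K\sqrt d$. A ratio consistent rule exists if and only if $s_n^2=o(n\log n)$. For $\mathcal K=[-K,K]^d$, the condition is $d=o(n\log n)$.*

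*(iii) For any $r$ and $\rho$, let $\mathcal K=[-K,K]^d$. A ratio consistent rule that is a function of $\widehat\Sigma$ exists if and only if $d=o(n)$.*

When the eigenvalues of $g_s$ are bounded above and below, $\|f_s\|$ is comparable to the largest instantaneous Sharpe ratio of the residual returns. Part (ii) therefore says how strong a restriction on near-arbitrage is needed. Under that restriction, $\widehat w^\star$ is ratio consistent throughout the range of Assumption 3, which allows $d$ to grow almost exponentially in $n$.

## 4 An Example

Take $r=\rho=1$, $\mathrm E=1$, $\Gamma=\sigma^2\mathrm I$, $m_d=1$ and $\mathcal K=[-K,K]^d$, with $H$ large. Half of the assets have loading $1/5$ and half have loading $7/5$, so that $d^{-1}\beta^\intercal\beta=1$.

For $\kappa\to0$, Lemma 1 shows that imposing factor neutrality, or moving the loadings uniformly by $o(1)$, changes $V(\Sigma,\kappa)$ by a factor $1+o(1)$. A neutral portfolio puts total weights $7/6$ and $-1/6$ on the two groups, and equal weights within groups are optimal. Hence

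$$V(\Sigma,\kappa)\sim\frac{25\sigma^2}{9d}+\frac{16K^2\kappa}9 .$$

Near this baseline, the best ratio to the minimum variance that can be guaranteed is asymptotically

$$1+\frac{8}{25}\,\frac{K^2}{\sigma^2}\,\frac d{n\log n}.$$

For functions of $\widehat\Sigma$, it is asymptotically at least $1+128K^2d/(225\pi\sigma^2n)$. If $d\asymp n^2$, for instance, both ratios diverge, although the AX precision matrix estimator is consistent in the very same models.

## 5 Conclusion

Bounded drift does not affect the covariance rates of AX, but it limits how well a large portfolio can be hedged. Under our assumptions, PCA attains the minimum variance when $d=o(n)$. Extreme returns extend this range to $d=o(n\log n)$, and no rule goes further. Beyond that range the unavoidable loss is a gross-exposure penalty, which gives a minimax rationale for exposure constraints.

We have not determined the exact penalty when $r\ge2$ or $\rho>1$. For $\rho=1$, our bounds on it differ by the factor $J_r<2$. The results are asymptotic, and we make no claim about the finite sample performance of Step 2.

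## Appendix A Mathematical Proofs

Throughout, $\|w\|_\kappa=\{w^\intercal\Gamma w+\kappa p(w)^2\}^{1/2}$. This is a norm. Note also that $\|\Gamma\|\le Hm_d$.

### Appendix A.1 Proof of Theorem 1

We first bound the cost of adjusting a hedge.

**Lemma 1.** *Let Assumptions 1–3 hold and $\kappa\to0$. Suppose that $\|\Phi\|_{\rm MAX}$ and $\|\{d^{-1}(\Phi,\mathbf 1)^\intercal(\Phi,\mathbf 1)\}^{-1}\|$ are $O_p(1)$. Then, uniformly in $y\in\mathbb R^r$ and $w\ne0$,*

$$\|A(\Phi)y\|_\kappa\le o_p(1)\|y\|,\qquad\|A(\Phi)y\|_\kappa\le O_p(m_d^{1/2})\,\|y\|\,\frac{\|w\|_\kappa}{\|w\|_1}.$$

*Proof.* Let $\bar p=p(\mathbf 1)/d\le H$. Convexity and the invariance of $p$ give $\bar p\|w\|_1\le p(w)\le\bar p\,d\|w\|_{\rm MAX}$. Since $\|A(\Phi)\|_{\rm MAX}=O_p(1/d)$, we have

$$\|A(\Phi)y\|_\kappa^2\le O_p(1)\Big(\frac{m_d}d+\kappa\bar p^2\Big)\|y\|^2,\qquad\|w\|_\kappa^2\ge\Big(\frac1{Hd}+\kappa\bar p^2\Big)\|w\|_1^2 .$$

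Both claims follow. □

The next lemma is the core of the construction. Fix an integer $N\ge5$ and $R>0$, and put

$$b=\frac R{N-4},\qquad\mathcal B=\{z\in\mathbb R^N:\|z\|\le R\},\qquad x(z)=N^{-1/2}\sum_{l=1}^Nz_l .$$

Let $\bar z=(z_N,\dots,z_1)$.

**Lemma 2.** *There is an odd Borel function $Q$ on $\mathcal B$ such that $Q(z)+Q(\bar z)=x(z)$ and, for $1\le k\le N$,*

$$|Q(z)-Q(z')|\le b(k-1)\quad\text{whenever $z,z'\in\mathcal B$ agree outside their last $k$ coordinates.}\tag{A.1}$$

*Proof.* A *late move* of size $k$ passes from $z\in\mathcal B$ to a point $z'\in\mathcal B$ that agrees with $z$ outside the last $k$ coordinates. Its weight is $b(k-1)$. An *early move* of size $k$ may change only the first $k$ coordinates, and its weight is $b(k-1)+x(z')-x(z)$. We claim that

$$\text{every finite chain of moves has total weight at least }-2R-2b.\tag{A.2}$$

*Step 1: (A.2) implies the lemma.* We use the path potential familiar from Rockafellar (1966). Let $Q_0(z)$ be the infimum of the weights of chains ending at $z$. It is finite by (A.2). For a fixed list of types and sizes, the minimal weight is lower semicontinuous in $z$ by compactness. There are countably many lists, so $Q_0$ is Borel.

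Appending one move, in either direction, shows that $Q_0$ satisfies (A.1). It also shows that $x-Q_0$ satisfies (A.1) with "first" in place of "last". The functions with these two properties form a convex set. This set is preserved by the commuting involutions that send $Q$ to $z\mapsto x(z)-Q(\bar z)$ and to $z\mapsto-Q(-z)$. Averaging $Q_0$ over the group they generate gives $Q$.

*Step 2: decomposition of a chain.* Attach the interval $[k,N]$ to an early move of size $k$, and the interval $[0,N-k]$ to a late move of size $k$. Reading from the start, cut the chain into maximal consecutive runs whose intervals have a common point. Let the intersections be $[L_j,U_j]$, $1\le j\le M$, and put $\ell_j=(U_j-L_j)/N$. By maximality, consecutive intersections are disjoint. Therefore

$$S:=\sum_{j=1}^{M-1}\Big(1-\frac{\ell_j+\ell_{j+1}}2\Big)\ge\frac{M-1}2 .$$

In run $j$ the largest early size is $L_j$ and the largest late size is $N-U_j$, with value zero if that type is absent. Hence

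$$\sum_{\rm moves}(k-1)\ge\sum_{j=1}^M\{N(1-\ell_j)-2\}\ge NS-2M\ge(N-4)S-2.\tag{A.3}$$

For an integer $0\le s\le N$, let $\phi_s\in\mathbb R^N$ have its first $s$ entries equal to $N^{-1/2}$ and the rest zero. Suppose $s$ lies in the interval attached to a move. Then $\phi_s^\intercal(z'-z)$ equals $x(z')-x(z)$ if the move is early, and zero if it is late.

Let $y_{j-1}$ and $y_j$ be the states before and after run $j$, and let $\psi_j$ be any convex combination of $\phi_{L_j}$ and $\phi_{U_j}$. Summation by parts gives

$$\Big|\sum_{\rm early}\{x(z')-x(z)\}\Big|=\Big|\sum_{j=1}^M\psi_j^\intercal(y_j-y_{j-1})\Big|\le2R+R\sum_{j=1}^{M-1}\|\psi_{j+1}-\psi_j\|.\tag{A.4}$$

Since $b(N-4)=R$, (A.2) follows from (A.3) and (A.4) once we choose the $\psi_j$ so that

$$\sum_{j=1}^{M-1}\|\psi_{j+1}-\psi_j\|\le S.\tag{A.5}$$

*Step 3: proof of (A.5).* We may assume $M\ge2$. Call $j$ a *turn* if $j\in\{1,M\}$ or if both neighboring intersections lie on the same side of $[L_j,U_j]$. At a turn, take $\psi_j=\phi_s$, where $s$ is the endpoint facing the neighbor or neighbors. Otherwise take $\psi_j=(\phi_{L_j}+\phi_{U_j})/2$.

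Between consecutive turns $i$ and $i+q$, the intersections are monotonically ordered. Let $N\tau$ be the distance between the first and the last of them, and put $\sigma=\ell_{i+1}+\dots+\ell_{i+q-1}$. Then $\sigma\le\tau\le1-\ell_i-\ell_{i+q}$.

Along this stretch, a coordinate of $\psi$ in a gap changes once, by $N^{-1/2}$. A coordinate in an intermediate intersection changes twice, by $N^{-1/2}/2$ each time. No other coordinate changes. The squared step lengths therefore sum to $\tau-\sigma/2$, and the Cauchy–Schwarz inequality gives

$$\sum_{j=i}^{i+q-1}\|\psi_{j+1}-\psi_j\|\le\sqrt{q(\tau-\sigma/2)}\le q-\sigma-\frac{1-\tau}2 .$$

For $q=1$ we have $\sigma=0$, and the last inequality is $\sqrt\tau\le(1+\tau)/2$. For $q\ge2$ it follows from $\sqrt{q(\tau-\sigma/2)}\le q/4+\tau-\sigma/2$ and $(1+\tau+\sigma)/2\le3/2\le3q/4$.

Finally,

$$q-\sigma-\frac{1-\tau}2\le q-\sigma-\frac{\ell_i+\ell_{i+q}}2=\sum_{j=i}^{i+q-1}\Big(1-\frac{\ell_j+\ell_{j+1}}2\Big).$$

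Summing over the stretches proves (A.5). □

**Lemma 3.** *Let $W$ be a scalar Brownian motion on $[0,1]$, and let $a=RN/(N-4)$. There is an absolutely continuous process $D$, adapted to $W$, with $D_0=0$ and $|\dot D|\le a$, such that*

$$\mathrm{TV}\big((W_1,W_1-D_1),\ (W_1,D_1-W_1)\big)\le\mathbb P(\chi_N^2>R^2).$$

*Proof.* Put $z_l=\sqrt N(W_{l/N}-W_{(l-1)/N})$, so that $W_1=x(z)$. For $0\le j<N$, let $\overline q_j$ and $\underline q_j$ be the supremum and infimum of $2Q$ over the points of $\mathcal B$ that begin with $z_1,\dots,z_j$. These functions are universally measurable, so they have Borel versions. If there is no such point, keep $D$ constant from time $j/N$ on.

Otherwise, (A.1) shows that the interval

$$I_j=[\,\overline q_j-b(N-j-1),\ \underline q_j+b(N-j-1)\,]$$

is nonempty. Let $D_{(j+1)/N}$ be the point of $I_j$ nearest to $D_{j/N}$, and interpolate linearly. This uses only information available at time $j/N$.

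Since $Q$ is odd, $0\in I_0$. Since $\overline q_j$ decreases and $\underline q_j$ increases in $j$, every point of $I_{j-1}$ is within $b$ of $I_j$. Thus $|\dot D|\le Nb=a$.

If $z\in\mathcal B$, then $I_{N-1}=\{2Q(z)\}$, so $W_1-D_1=x(z)-2Q(z)$. The map $z\mapsto\bar z$ preserves $\mathcal B$, the law of $z$, and $x(z)$. By Lemma 2 it reverses the sign of $x(z)-2Q(z)$. This couples the two vectors outside the event $\{z\notin\mathcal B\}$. □

*Proof of Theorem 1.* Take

$$N=5+\lfloor(\log n)^{1/3}\rfloor,\qquad R=\sqrt N+\sqrt{2\log(n\log n)},\qquad\delta=\frac1{a\sqrt n}.$$

Gaussian concentration gives $\mathbb P(\chi_N^2>R^2)\le1/(n\log n)$. Also, $\delta^2\le\kappa_n$ and $\delta^2/\kappa_n\to1$.

*The direction.* Let $\Sigma$ be the baseline covariance matrix, and let $w^*$ attain $V(\Sigma,\delta^2)$. The first-order condition provides $v\in\mathcal K$ such that $v^\intercal w^*=p(w^*)$ and $\Sigma w^*+\delta^2p(w^*)v$ is proportional to $\mathbf 1$. Hence $(\Sigma+\delta^2vv^\intercal)w^*$ is proportional to $\mathbf 1$, and

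$$\min_{w^\intercal\mathbf 1=1}w^\intercal(\Sigma+\delta^2vv^\intercal)w=V(\Sigma,\delta^2).\tag{A.6}$$

*The models.* Let $X=\mathrm E^{1/2}W$, let $u_1$ be the first coordinate vector of $\mathbb R^r$, and put $W^1=u_1^\intercal W$. Apply Lemma 3 to the Brownian rescaling of $W^1$ on each sampling interval, scale back, and concatenate. This gives an adapted process $D$ with $|\dot D|\le a\sqrt n=1/\delta$. Define

$$\beta^\pm=\beta\pm\delta vu_1^\intercal\mathrm E^{-1/2},\qquad Z^\pm=\Gamma^{1/2}B\mp\delta vD .$$

The drift $\mp\delta\dot Dv$ lies in $\mathcal K$, and the loadings move by $O(\delta)$ entrywise. Both sequences are therefore admissible. Moreover,

$$Y^\pm=\beta X+\Gamma^{1/2}B\pm\delta v(W^1-D),\qquad\tfrac12(\Sigma^++\Sigma^-)=\Sigma+\delta^2vv^\intercal.\tag{A.7}$$

The pairs $(\Delta_i^nW^1,\pm\Delta_i^n(W^1-D))$ are i.i.d. and independent of $B$ and of the other coordinates of $W$. By Lemma 3, the two laws of the data are within $n/(n\log n)=1/\log n$ in total variation.

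By (A.6) and (A.7), every portfolio has variance at least $V(\Sigma,\delta^2)$ under one of $\Sigma^\pm$. Le Cam's two-point argument now gives

$$\sum_\pm\mathbb P^\pm\big(\widehat w^\intercal\Sigma^\pm\widehat w\ge V(\Sigma,\delta^2)\big)\ge1-\frac1{\log n}.\tag{A.8}$$

*Comparison of values.* Write $V=V(\Sigma,\delta^2)$. We have

$$\|(\beta^\pm)^\intercal w^*\|\le\|\beta^\intercal w^*\|+H^{1/2}\delta\,p(w^*)\le2(HV)^{1/2}.$$

The portfolio $w^*-A(\beta^\pm)(\beta^\pm)^\intercal w^*$ is neutral to $\beta^\pm$. By Lemma 1, its $\|\cdot\|_{\delta^2}$ norm is at most $(1+o(1))V^{1/2}$. Thus

$$V(\Sigma^\pm,\delta^2)\le(1+o(1))V(\Sigma,\delta^2).\tag{A.9}$$

Since $V(\Sigma^\pm,\kappa_n)\le(\kappa_n/\delta^2)V(\Sigma^\pm,\delta^2)$, the theorem follows from (A.8). □

### Appendix A.2 Proof of Theorem 2

Repeat the preceding construction, replacing the process of Lemma 3 by

$$D_t=a\int_0^t\mathrm{sign}(W_s)\,ds,\qquad a=\tfrac32\sqrt{\pi/2}.$$

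Then $\delta^2=1/(a^2n)=8/(9\pi n)$. Admissibility, (A.6), (A.7) and (A.9) remain valid. By the argument for (A.8), it suffices to show that the total variation distance between the two laws of $\widehat\Sigma$ has upper limit at most an absolute constant below one.

Put $(\xi,\zeta)=(W_1,W_1-D_1)$. Then

$$\mathbb E(\xi\zeta)=1-a\int_0^1\mathbb E|W_s|\,ds=0 .$$

By (A.7), the $d\times n$ matrix of returns, multiplied by $\sqrt n$, equals

$$\beta\mathrm E^{1/2}u_1\,\boldsymbol\xi^\intercal\pm\delta v\,\boldsymbol\zeta^\intercal+\mathcal N .$$

Here $(\boldsymbol\xi,\boldsymbol\zeta)$ consists of $n$ independent copies of $(\xi,\zeta)$, and $\mathcal N$ is independent of them with i.i.d. centered Gaussian columns. The law of $\mathcal N$ is invariant under right multiplication by orthogonal matrices. Hence the conditional law of $\widehat\Sigma$ depends only on the Gram matrix of $(\boldsymbol\xi,\pm\boldsymbol\zeta)$, through a kernel common to both models. It is therefore enough to compare the two sums

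$$\sum_{i=1}^n(\xi_i^2,\ \pm\xi_i\zeta_i,\ \zeta_i^2).$$

The endpoint and the occupation time of Brownian motion have a joint density (Karatzas and Shreve, 1984), so $(\xi,\zeta)$ has a density. Consequently the summands have nonsingular covariance matrices $\Omega^\pm$. The sum of two summands also has a density, because the Gram map is a submersion at invertible $2\times2$ matrices.

We now use the multivariate form of Prokhorov's theorem. For i.i.d. vectors with finite nonsingular covariance, the central limit theorem holds in total variation if some partial sum has a density; see Bally and Caramellino (2016). The two sums have the same mean because $\mathbb E(\xi\zeta)=0$. Their distance thus converges to $\mathrm{TV}(N(0,\Omega^+),N(0,\Omega^-))$, which is an absolute constant below one. □

### Appendix A.3 Proof of Theorem 3

Put $\alpha_n=(n^{-1}\log d)^{1/2}+(m_d/d)^{1/2}$. Assumption 3 gives $m_d\alpha_n\to0$. The next lemma covers both choices of $(T,\kappa)$ in Section 3.2. Its proof starts from the PCA identity used by Bai (2003) and AX.

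**Lemma 4.** *Let $C=A^\intercal\beta$. There is an $r\times r$ matrix $\Psi$ such that $\Psi$, $\Psi^{-1}$, $C$ and $C^{-1}$ are $O_p(1)$, and:*

*(i) $\|F-\beta\Psi\|_{\rm MAX}=O_p(\alpha_n)$ and $\|F-\beta\Psi\|^2=O_p(m_d^2/d+d/n)$;*

*(ii) $\widehat{\mathrm E}=C\mathrm EC^\intercal+o_p(1)$ and $\|\Gamma^{-1/2}\widehat\Gamma\Gamma^{-1/2}-\mathrm I\|=o_p(1)$;*

*(iii) $\|w_0\|_\kappa^2\le(1+o_p(1))V(\Sigma,\kappa)$.*

*Proof.* Write $\widehat S=\beta\mathrm E_T\beta^\intercal+\Gamma_T+\mathcal E$, where $\mathrm E_T$ and $\Gamma_T$ are the integrals over $[0,T]$. Assumption 3 gives

$$\{1-H(1-T)\}\Gamma\preceq\Gamma_T\preceq\Gamma.\tag{A.10}$$

The martingale part of each return is conditionally sub-Gaussian with variance proxy $O(\Delta_n)$. A product of two such parts, minus their quadratic covariation over the interval, is therefore a martingale difference with conditional sub-exponential norm $O(\Delta_n)$. By Cauchy–Schwarz, the drifts contribute to an entry at most $O(\Delta_n)$ plus $O(\Delta_n^{1/2})$ times the square roots of the corresponding martingale realized variances. Bernstein's inequality with a union bound, and a second moment calculation, give

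$$\|\mathcal E\|_{\rm MAX}=O_p\big((n^{-1}\log d)^{1/2}\big),\qquad\|\mathcal E\|_{\rm F}=O_p(d\,n^{-1/2}).$$

(i) Let $\Lambda$ be the diagonal matrix of the $r$ leading eigenvalues of $\widehat S$. Weyl's inequality gives $\|\Lambda^{-1}\|=O_p(1/d)$. With $\Psi=\mathrm E_T\beta^\intercal F\Lambda^{-1}=O_p(1)$, we have

$$F-\beta\Psi=(\Gamma_T+\mathcal E)F\Lambda^{-1}.$$

Cauchy–Schwarz gives $\|\Gamma_TF\|_{\rm MAX}\le H(m_dd)^{1/2}$ and $\|\mathcal EF\|_{\rm MAX}\le d\|\mathcal E\|_{\rm MAX}$, which proves the first bound. The second follows from $\|\Gamma_T+\mathcal E\|\le Hm_d+\|\mathcal E\|_{\rm F}$.

Since $d^{-1}F^\intercal F=\mathrm I$, we get $\Psi^\intercal(d^{-1}\beta^\intercal\beta)\Psi=\mathrm I+o_p(1)$, so $\Psi^{-1}=O_p(1)$. By Assumption 4, $F$ satisfies the hypotheses of Lemma 1. Finally, $A^\intercal F=\mathrm I$ gives $C=(\mathrm I+o_p(1))\Psi^{-1}$.

(ii) The first claim follows from $\|A\|_{\rm MAX}=O_p(1/d)$. For the second, the absolute row sums of $P$ are $O_p(1)$. The matrices

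$$(\mathrm I-P)\beta=-(\mathrm I-P)(F-\beta\Psi)\Psi^{-1}\qquad\text{and}\qquad\Gamma_TP$$

have entries that are uniformly $O_p(\alpha_n)$. Hence $\|(\mathrm I-P)\widehat S(\mathrm I-P)-\Gamma_T\|_{\rm MAX}=O_p(\alpha_n)$. After taking block diagonal parts, the operator norm error is $O_p(m_d\alpha_n)=o_p(1)$. Taking block diagonal parts also preserves (A.10) and fixes $\Gamma$. Since $\Gamma\succeq H^{-1}\mathrm I$, the claim follows.

(iii) Let $w^*$ attain $V=V(\Sigma,\kappa)$. The portfolio $w^*-AF^\intercal w^*$ is feasible in Step 1, and

$$F^\intercal w^*=\Psi^\intercal\beta^\intercal w^*+(F-\beta\Psi)^\intercal w^*=O_p(V^{1/2})+O_p(\alpha_n)\|w^*\|_1 .$$

Apply the first bound of Lemma 1 to the first term and the second bound to the second term. This gives $\|AF^\intercal w^*\|_\kappa=o_p(V^{1/2})$. Part (ii) and the definition of $w_0$ finish the proof. □

Now let $T$ be the holdout time of Section 3.2, and put $R_n=(2\Delta_n\log n)^{1/2}$. Unless indicated otherwise, maxima run over $nT<i\le n$.

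**Lemma 5.** *Let $L$ be a continuous local martingale of fixed dimension on $[T,1]$, with spot covariance $\sigma_s$.*

*(i) If $\sup_s\|\sigma_s\|\le1+o_p(1)$, then $\max_i\|\Delta_i^nL\|\le(1+o_p(1))R_n$.*

*(ii) If $\sup_s\|\sigma_s-\mathrm I\|=o_p(1)$, then $\min_{\|u\|=1}\max_i|u^\intercal\Delta_i^nL|\ge(1-o_p(1))R_n$.*

*Proof.* Fix a unit vector $u$ and $\varepsilon\in(0,1)$. We may assume that the spot variance of $u^\intercal L$ always lies in $[0,1+\varepsilon]$ in case (i), and in $[1-\varepsilon,1+\varepsilon]$ in case (ii). Indeed, whenever it does not, replace $d(u^\intercal L)$ by a standard Brownian differential. With probability tending to one, this leaves the path unchanged.

(i) The exponential martingale inequality gives $\mathbb P(|u^\intercal\Delta_i^nL|>(1+\varepsilon)R_n)\le2n^{-1-\varepsilon}$. Take a union bound over $i$ and over a finite $\varepsilon$-net of directions, and let $\varepsilon\downarrow0$.

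(ii) Let $\xi=\Delta_n^{-1/2}u^\intercal\Delta_i^nL$, and let $\omega\in[1-\varepsilon,1+\varepsilon]$ be the corresponding quadratic variation. Put $\lambda=\{2(1-\varepsilon)\log n\}^{1/2}$. Work conditionally on $\mathcal F_{(i-1)\Delta_n}$, and change measure by the density $\exp(\lambda\xi-\lambda^2\omega/2)$.

By Girsanov's theorem, $\xi-\lambda\omega$ has second moment at most 2 under the new measure. The event $\{|\xi-\lambda\omega|\le2\}$ thus has new probability at least $1/2$. On this event the density is at most $\exp(2\lambda)\,n^{1-\varepsilon^2}$. Therefore

$$\mathbb P\big(\xi\ge(1-\varepsilon)\lambda-2\mid\mathcal F_{(i-1)\Delta_n}\big)\ge\tfrac12\exp(-2\lambda)\,n^{\varepsilon^2-1}.$$

The right side times $n/\log n$ diverges. By iterated conditioning, one of these events occurs with probability tending to one. A finite net and part (i) make the bound uniform in $u$. Let $\varepsilon\downarrow0$. □

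The next lemma rests on a weighted form of Jung's theorem; see Grünbaum (1959). We include the argument.

**Lemma 6.** *If $\widehat{\mathrm E}$ is positive definite and $\widehat R>0$, then (2) has a solution.*

*Proof.* Use the Euclidean structure defined by $\widehat{\mathrm E}$. By definition,

$$\widehat R\,\|\vartheta-\vartheta'\|_{\widehat{\mathrm E}}\le\nu(\vartheta)+\nu(\vartheta').$$

So the closed balls with centers $\vartheta$ and radii $\nu(\vartheta)/\widehat R$ intersect pairwise. We must show that their dilations by $J_r^{1/2}$ have a common point. By Helly's theorem it suffices to consider $r+1$ balls, with centers $\vartheta_j$ and radii $t_j$. If a radius is zero, its center works.

Otherwise, let $y$ minimize $\mu=\max_j\|y-\vartheta_j\|_{\widehat{\mathrm E}}/t_j$, and suppose $\mu>0$. By optimality, some convex combination of the unit vectors from $y$ toward the maximizing centers is zero. Its largest weight is at least $1/(r+1)$. Taking the inner product with that vector shows that two of the unit vectors have inner product at most $-1/r$. For this pair,

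$$(t_j+t_k)^2\ge\|\vartheta_j-\vartheta_k\|_{\widehat{\mathrm E}}^2\ge\mu^2\Big(t_j^2+t_k^2+\frac{2t_jt_k}r\Big)\ge\frac{\mu^2}{J_r}(t_j+t_k)^2 .$$

Hence $\mu^2\le J_r$. □

*Proof of Theorem 3.* Since $F^\intercal w_0=0$,

$$\beta^\intercal w_0=-(\Psi^{-1})^\intercal(F-\beta\Psi)^\intercal w_0.\tag{A.11}$$

For $\widehat w^{\rm PCA}$, Lemma 4(i) and $\|w_0\|^2\le Hw_0^\intercal\Gamma w_0$ give

$$\|\beta^\intercal w_0\|^2=O_p(m_d^2/d+d/n)\,w_0^\intercal\Gamma w_0 .$$

Together with Lemma 4(iii), this proves the second statement.

For the first statement, define the ideal hedge and the resulting portfolio by

$$\theta=(C^\intercal)^{-1}\beta^\intercal w_0,\qquad w_\circ=w_0-A\theta .$$

They are well defined with probability tending to one and are $\mathcal F_T$-measurable. Moreover, $\beta^\intercal w_\circ=0$. By (A.11), $\|\theta\|=O_p(\alpha_n)\|w_0\|_1$. Lemmas 1 and 4(iii) then give

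$$\|w_\circ\|_\kappa^2\le(1+o_p(1))V(\Sigma,\kappa).\tag{A.12}$$

We also have the exact relation

$$w_0^\intercal\Delta_i^nY-\theta^\intercal\Delta_i^nG=w_\circ^\intercal\Delta_i^nZ.\tag{A.13}$$

On $[T,1]$, put

$$\widetilde G=(Ce_TC^\intercal)^{-1/2}G,\qquad M_t=(2Hw_\circ^\intercal\Gamma_Tw_\circ)^{-1/2}\int_T^tw_\circ^\intercal\gamma_s\,dB_s .$$

Both normalizations are $\mathcal F_T$-measurable. Note that $G=CX+A^\intercal Z$ and $\sup_s\|A^\intercal g_sA\|=O_p(m_d/d)$. By Assumption 1 and (A.10), the following hold uniformly on $[T,1)$ for large $n$:

- $\widetilde G$ has spot covariance $\mathrm I+o_p(1)$;
- $M$ has spot variance at most one;
- the spot covariance between $\widetilde G$ and $M$ is $o_p(1)$.

The drift of $\widetilde G$ contributes $O_p(\Delta_n)=o_p(R_n)$ to each increment, uniformly. Lemma 5 therefore yields

$$\max_i\{\|\Delta_i^n\widetilde G\|^2+(\Delta_i^nM)^2\}\le(1+o_p(1))R_n^2,\tag{A.14}$$

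$$\min_{\|u\|=1}\max_i|u^\intercal\Delta_i^n\widetilde G|\ge(1-o_p(1))R_n.\tag{A.15}$$

Every vertex of the symmetric convex hull maximizes some nonzero linear functional. So (A.15) gives $\min_{i\in\mathcal I}\|\Delta_i^n\widetilde G\|\ge(1-o_p(1))R_n$. By (A.14), it follows that $\max_{i\in\mathcal I}|\Delta_i^nM|=o_p(R_n)$. Since $|w_\circ^\intercal f_s|\le p(w_\circ)$, (A.13) gives

$$\nu(\theta)\le\Delta_n\,p(w_\circ)+o_p(R_n)\|w_\circ\|_\kappa .$$

Conversely, every linear functional is maximized at a vertex. By Assumption 1 and Lemma 4(ii), $Ce_TC^\intercal\succeq(1-o_p(1))\rho^{-1}\widehat{\mathrm E}$. Hence (A.15) also gives

$$\widehat R\ge(1-o_p(1))\rho^{-1/2}R_n .$$

Take $\vartheta=\theta$ in (2) and use $\Delta_n^2/R_n^2=\kappa_n$. We obtain

$$\|\widehat\theta-\theta\|_{\widehat{\mathrm E}}\le\kappa^{1/2}p(w_\circ)+o_p(1)\|w_\circ\|_\kappa .$$

Finally, $\widehat w^\star=w_\circ-A(\widehat\theta-\theta)$. By Lemma 4(ii), its factor variance is

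$$(\widehat\theta-\theta)^\intercal C\mathrm EC^\intercal(\widehat\theta-\theta)\le\kappa p(w_\circ)^2+o_p(1)\|w_\circ\|_\kappa^2 .$$

By Lemma 1, its residual variance is $w_\circ^\intercal\Gamma w_\circ+o_p(1)\|w_\circ\|_\kappa^2$. Adding the two and using (A.12) proves the first statement. □

### Appendix A.4 Proof of Corollary 1

Part (i) follows from Theorems 1 and 3, because $J_1=1$.

For the set $\mathcal K$ in part (ii), $p(w)^2\le s_n^2\|w\|^2\le Hs_n^2\,w^\intercal\Sigma w$. Hence

$$V(\Sigma,\kappa)\le(1+H\kappa s_n^2)V(\Sigma,0),$$

and the first statement of Theorem 3 gives sufficiency in (ii). Its second statement gives sufficiency in (iii).

For necessity, choose a baseline with $\Gamma=\mathrm I$. For example, split the assets into $r+1$ nearly equal groups, let the columns of $\beta$ be $\sqrt{r+1}$ times the indicators of the first $r$ groups, and let $\mathrm E$ be fixed with distinct eigenvalues in $[1,2]$. This is a baseline when $H$ is large in terms of $r$, and it satisfies the assumptions of AX.

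By Assumption 4, the fully invested, factor-neutral portfolio of least norm has $\|w\|^2\le H/d$. Thus $V(\Sigma^\pm,0)\le H/d$. Since $s_nd^{-1/2}\mathbf 1\in\mathcal K$, every portfolio has $p(w)^2\ge s_n^2/d$. Therefore

$$V(\Sigma^\pm,\kappa)\ge(1+\kappa s_n^2/H)\,V(\Sigma^\pm,0).$$

If $\kappa_ns_n^2$ does not tend to zero, Theorem 1 rules out ratio consistency. This proves (ii). For (iii), take $s_n=K\sqrt d$ and $\kappa=8/(9\pi n)$, and apply Theorem 2. □
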